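# Characterization of Bayesian Networks among All Gaussian Models in Terms of the Likelihood

Claude

*Autonomous unpublished manuscript*

**Abstract**

Local search for Bayesian networks relies on the fact that their maximized log-likelihood is a linear combination of marginal entropies. This paper shows that the property characterizes Bayesian networks among all Gaussian models. Here a model is any non-empty set of regular zero-mean Gaussian distributions. It need not be graphical, algebraic, smooth or defined by conditional independence.

If the deviance of a model is a real linear combination of logarithms of principal minors of the sample covariance matrix, then the coefficients form the standard imset of an acyclic directed graph, and the closure of the model is the model of that graph. For integer coefficients the first conclusion is robust: a non-standard imset does not give the deviance of any Gaussian model even up to a bounded error. Consequently, adding or subtracting the deviance of one elementary conditional independence statement takes a Bayesian network to a Gaussian model only if the statement describes one of its inclusion neighbours.

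*Key words:* learning Bayesian networks, standard imset, inclusion neighbourhood, Gaussian likelihood.

## 1 Motivation

### 1.1 Scores Computed from Marginal Entropies

The maximized log-likelihood of a Bayesian network is a signed sum of entropies of marginals. The coefficients are collected in its *standard imset* [10]. Two main approaches to structure learning exploit this form. Integer programming methods treat the score as a linear objective [11,12]. Greedy equivalence search [5] evaluates a move by a single conditional independence statistic.

Studený [9] described these moves. Each inclusion neighbour of a network corresponds to one pair $([a,b],C)$, and the sets $C$ that occur can be read from the essential graph. The two standard imsets differ by the elementary imset of the statement $a\perp\!\!\!\perp b\mid C$.

Any elementary imset can be added to a standard imset, and the resulting score is just as easy to compute. One may therefore hope that the remaining pairs lead to further useful models, perhaps with hidden variables or feedback. More generally, which statistical models have a likelihood that is given by an imset?

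### 1.2 Earlier Results

Three lines of work are close to this question.

- Hu and Evans [7] and Andrews et al. [2] introduced imsets for graphs with bidirected edges and used them to define scores. Their purpose is to avoid the numerical maximization of the likelihood.
- Sturmfels and Uhler [13] showed that an undirected Gaussian graphical model has a rational maximum likelihood estimator iff its graph is triangulated. Améndola et al. [1] described Gaussian models with a rational estimator by a differential equation. They showed that Bayesian networks give solutions and left the description of all solutions open.
- Studený and Haws [11] characterized standard imsets as the integer solutions of a system of linear inequalities. However, the degenerate Gaussian distributions used below supply only some of those inequalities (see Remark 3.1).

### 1.3 Characterization among All Gaussian Models

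This paper answers the question in the Gaussian case, with no assumption on the form of the model. Theorem 3.1 treats exact formulas with real coefficients. In particular, it finds all solutions of the equation from [1] that are products of powers of principal minors. Theorem 3.2 treats approximate formulas with integer coefficients and bounds their error from below.

Both results rest on a new description of standard imsets by inequalities indexed by linear subspaces. Section 2 introduces the concepts, Section 3 states the results, and Section 4 applies them to the inclusion neighbourhood. The main proofs are in the Appendix.

## 2 Basic Concepts

### 2.1 Gaussian Models

Let $N$ be a finite non-empty set of nodes and $n=|N|$. We abbreviate $Y\cup\{a\}$ to $Y+a$ and $Y\setminus\{a\}$ to $Y-a$. For $X\subseteq N$, the vectors supported in $X$ form the subspace $\mathbb R^X$ of $\mathbb R^N$.

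Let $\mathcal S$ be the cone of positive definite $N\times N$ matrices, and let $S_X$ denote a principal submatrix of $S$. A function $f$ on $\mathcal S$ is *monotone* if $f(S)\ge f(S')$ whenever $S-S'$ is positive semidefinite.

A *model* is any non-empty set $\mathcal M\subseteq\mathcal S$ of covariance matrices. Closures are taken in $\mathcal S$. The *deviance* of $\mathcal M$ is

$$\operatorname{dev}_{\mathcal M}(S)=\inf_{\Sigma\in\mathcal M}D(S\|\Sigma),\qquad D(S\|\Sigma)=\operatorname{tr}(\Sigma^{-1}S)-\log\det(\Sigma^{-1}S)-n .$$

The function $D$ is twice the Kullback–Leibler divergence. If $S$ is a sample covariance matrix, the deviance multiplied by the sample size is the likelihood ratio statistic.

The sublevel sets of $D(S\|\cdot)$ are compact. Hence the infimum is attained in the closure of $\mathcal M$, and that closure is the zero set of the deviance. The function

$$f_{\mathcal M}(S)=\operatorname{dev}_{\mathcal M}(S)+\log\det S=\inf_{K^{-1}\in\mathcal M}\{\operatorname{tr}(KS)-\log\det K-n\} \tag{1}$$

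is monotone and satisfies $f_{\mathcal M}\ge\log\det$.

### 2.2 Imsets and Their Scores

Let $u$ be a real function on the non-empty subsets of $N$. It is an *imset* if its values are integers. The symbol $\delta_X$ denotes the function equal to 1 at $X$ and to 0 elsewhere. The empty set does not affect scores, so we put $\delta_\emptyset=0$. The *score* of $u$ is

$$s_u(S)=-\sum_X u(X)\log\det S_X .$$

We associate three further objects with $u$:

$$w=\delta_N-u,\qquad \varphi(S)=\sum_X w(X)\log\det S_X,\qquad c(X)=\sum_{Y\supseteq X}w(Y)\quad(X\ne\emptyset).$$

Thus $\varphi=s_u+\log\det$, and $c$ is the *characteristic imset* transform of [12]. By Möbius inversion, $u$, $w$ and $c$ determine one another. If one of them is integer-valued, all three are.

### 2.3 Bayesian Networks and Inclusion Neighbours

A *Bayesian network* is an acyclic directed graph $G$ over $N$. Its model $\mathcal M_G$ consists of the covariance matrices that satisfy its conditional independence restrictions. Its *standard imset* is

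$$u_G=\delta_N+\sum_{v\in N}\bigl(\delta_{pa(v)}-\delta_{pa(v)+v}\bigr).$$

Fitting one regression per node gives $\operatorname{dev}_{\mathcal M_G}=s_{u_G}$. The associated function $c_G$ equals 1 on the sets $X$ with $v\in X\subseteq pa(v)+v$ for some $v$, and 0 elsewhere.

For a pair $e=([a,b],C)$ with $a\neq b$ and $C\subseteq N\setminus\{a,b\}$, put

$$u_e=\delta_{C+a+b}+\delta_C-\delta_{C+a}-\delta_{C+b},\qquad I_e=s_{u_e}=-\log(1-r_{ab\cdot C}^2),$$

where $r_{ab\cdot C}$ is the partial correlation.

A network $L$ is an *upper neighbour* of $G$, and $G$ is a *lower neighbour* of $L$, if $\mathcal M_L\subsetneq\mathcal M_G$ and no network model lies strictly between them. This happens iff $u_L-u_G=u_e$ for some $e$ [10, Corollary 8.4]. In that case $e$ is the pair that *describes* the neighbour in the sense of [9].

### 2.4 Admissible Imsets

For a linear subspace $W\subseteq\mathbb R^N$, put

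$$\tau(W)=\sum_X w(X)\dim(W\cap\mathbb R^X).$$

If $W$ is spanned by one vector with support $X\neq\emptyset$, then $\tau(W)=c(X)$.

The number $\tau(W)$ measures how the score reacts to nearly singular data. Let $\Pi_W$ be the orthogonal projection onto $W$, and put $S_{W,\varepsilon}=I-(1-\varepsilon)\Pi_W$ for $0<\varepsilon<1$. The submatrix of $S_{W,\varepsilon}$ on $X$ is $\varepsilon I+(1-\varepsilon)(I-\Pi_W)_X$. The matrix $(I-\Pi_W)_X$ is positive semidefinite with kernel $W\cap\mathbb R^X$. Therefore

$$\varphi(S_{W,\varepsilon})=\tau(W)\log\varepsilon+O(1), \tag{2}$$

where the bound on the remainder depends only on $u$ and $W$.

**Definition 2.1** An imset is *admissible* if

- (A1) $c(\{v\})=1$ for every $v\in N$,
- (A2) $\tau(W)\le\tau(W')$ whenever $W\subseteq W'$,
- (A3) $\tau(W)\le\dim W$ for every $W$.

Testing a determinantal inequality on subspaces, and passing to restrictions and quotients, are familiar from the theory of Brascamp–Lieb inequalities [4]. Here the exponents have both signs.

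## 3 Characterization of Bayesian Networks

### 3.1 Description of Standard Imsets

**Proposition 3.1** *Every admissible imset is the standard imset of a Bayesian network.*

The proof occupies Sections A.1–A.4. The converse also holds, by (1) and (2).

**Remark 3.1** The system of Studený and Haws [11] requires $\sum_{X\in\mathcal A}w(X)\ge0$ for every class $\mathcal A$ of non-empty sets closed under supersets. Condition (A2) states this only for classes of the form

$$\{X:\ z\in\operatorname{span}(x_v:\ v\in X)\},$$

where $x_v$ and $z\ne0$ are vectors. Already the class generated by $\{a,b\},\{b,d\},\{d,t\}$ is not of this form. Proposition 3.1 shows that the missing inequalities are redundant for integer points satisfying (A1)–(A3).

### 3.2 Exact and Approximate Scores

**Theorem 3.1** *Let $\mathcal M$ be a model, $u$ a real function on the non-empty subsets of $N$, and $\gamma\in\mathbb R$. Suppose that $\operatorname{dev}_{\mathcal M}=s_u+\gamma$ on a non-empty open subset of $\mathcal S$. Then $\gamma=0$ and $u=u_G$ for a Bayesian network $G$. If the equality holds on all of $\mathcal S$, then the closure of $\mathcal M$ is $\mathcal M_G$.*

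**Theorem 3.2** *Let $u$ be an imset that is not standard. There is a constant $\gamma_u$ such that, for every model $\mathcal M$ and every $0<\varepsilon<1$, some $S\in\mathcal S$ with eigenvalues in $[\varepsilon,1/\varepsilon]$ satisfies*

$$|\operatorname{dev}_{\mathcal M}(S)-s_u(S)|\ \ge\ \tfrac12\log(1/\varepsilon)-\gamma_u .$$

Both proofs are in Section A.5.

**Example 3.1** The imset of a directed maximal ancestral graph in [7] determines its Markov equivalence class, and it agrees with $u_G$ for Bayesian networks. So it is standard only if the graph is equivalent to a Bayesian network. For every other such graph, its score differs by an unbounded amount from the deviance of every Gaussian model.

**Example 3.2** Let $\mathcal M$ be the model of an undirected graph $H$, and suppose that $\operatorname{dev}_{\mathcal M}-s_u$ is bounded for an imset $u$. Let $W$ be spanned by a vector with support $X$. By (2),

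$$s_u(S_{W,\varepsilon})=(1-c(X))\log(1/\varepsilon)+O(1).$$

If $X$ is complete in $H$, then $S_{W,\varepsilon}\in\mathcal M$, so $c(X)=1$. Otherwise take non-adjacent $a,b\in X$ and $e=([a,b],N\setminus\{a,b\})$. At $S_{W,\varepsilon}$ we have $\operatorname{dev}_{\mathcal M}\ge I_e=\log(1/\varepsilon)+O(1)$, so $c(X)\le0$.

By Theorem 3.2, $c=c_G$ for some $G$. This network is an orientation of $H$ in which all parent sets are complete, so $H$ is triangulated. Thus, for a non-triangulated graph, no approximation of Bethe or Kikuchi type with integer coefficients has a bounded error.

### 3.3 Models Fitted by Least Squares

Theorem 3.1 also applies when nothing is assumed about entropies. Let $\mathcal R$ be the ring of functions of $S$ that are polynomials divided by products of principal minors. It contains all regression coefficients, all residual covariances and the reciprocals of all residual variances.

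**Corollary 3.1** Let $\mathcal M$ be a closed model that is invariant under multiplication by positive scalars. Then $\mathcal M$ is a Bayesian network model iff it has a maximum likelihood estimator $\hat K(S)$ of $\Sigma^{-1}$, $S\in\mathcal S$, whose entries lie in $\mathcal R$.

**Proof:** Let $[\,\cdot\,]$ denote padding by zeros to an $N\times N$ matrix. A Bayesian network has the estimator $\hat K=\sum_v\bigl([S_{pa(v)+v}^{-1}]-[S_{pa(v)}^{-1}]\bigr)$.

Conversely, optimality among scalar multiples gives $\operatorname{tr}(\hat KS)=n$. Hence $f_{\mathcal M}=-\log\det\hat K$, which is smooth. By (1), an affine function with gradient $\hat K(S)$ lies above $f_{\mathcal M}$ and touches it at $S$. So $\nabla f_{\mathcal M}=\hat K$.

Write $\det\hat K=\lambda\prod_i p_i^{m_i}$, with non-proportional irreducible polynomials $p_i$ and non-zero integers $m_i$. Then $\hat K=-\sum_i m_i\nabla p_i/p_i$, so every $p_i$ occurs in the denominator of an entry of $\hat K$. Principal minors of a symmetric matrix of indeterminates are irreducible. Hence each $p_i$ is a principal minor up to a scalar, and Theorem 3.1 applies. $\square$

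## 4 Inclusion Neighbourhood among All Gaussian Models

The inclusion neighbourhood is defined inside the class of Bayesian networks. The next result shows that no further moves appear when arbitrary models are allowed.

**Corollary 4.1** For a Bayesian network $G$ and a pair $e=([a,b],C)$, the following are equivalent.

(i) The pair $e$ describes an upper neighbour of $G$.

(ii) Some model has deviance $\operatorname{dev}_{\mathcal M_G}+I_e$.

(iii) Some model has a deviance that differs from $\operatorname{dev}_{\mathcal M_G}+I_e$ by a bounded function.

The closure of any model in (ii) is the model of that neighbour. The same statements hold for lower neighbours, with $-I_e$ in place of $I_e$.

**Proof:** The implications (i)⇒(ii)⇒(iii) follow from Section 2.3. Under (iii), Theorem 3.2 gives $u_G+u_e=u_L$ for a network $L$, which is (i). The closure of a model is determined by its deviance. For lower neighbours, use $u_G-u_e$. $\square$

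**Example 4.1** Let $G$ be $a\to d\leftarrow b$. Removing $a\to d$ is the move $([a,d],\{b\})$. The pair $([a,d],\emptyset)$ describes no neighbour of $G$. Hence no Gaussian model has deviance $-\log(1-r_{ab}^2)-\log(1-r_{ad}^2)$, even up to a bounded error.

Larger moves do not lead outside the class either.

**Corollary 4.2** Let $\mathcal M_0,\dots,\mathcal M_k$ be closed models, where $\mathcal M_0$ is a Bayesian network model. Suppose that each difference $\operatorname{dev}_{\mathcal M_i}-\operatorname{dev}_{\mathcal M_{i-1}}$ is a real linear combination of logarithms of principal minors. Then every $\mathcal M_i$ is a Bayesian network model.

**Proof:** Add up the differences and apply Theorem 3.1. $\square$

## 5 Conclusions

Bayesian networks are the only closed Gaussian models whose deviance is a linear combination of marginal entropies. A learning method that starts from a Bayesian network and computes exact likelihood ratios in this way therefore stays within Bayesian networks. If each move uses one conditional independence statistic, the moves listed in [9] are all that exist.

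Two limits should be noted. First, Theorem 3.2 concerns uniform approximation, including ill-conditioned data. It does not say that non-standard scores are inconsistent. Second, rational estimators with arbitrary denominators are not classified here. For $n\geq2$, the model of scalar matrices has such an estimator and is not a Bayesian network model. That model depends on the units of the individual variables. We leave open whether every irreducible algebraic model that has a rational estimator and is invariant under all changes of units is a Bayesian network model.

## A Appendix

In Sections A.1–A.4 all imsets are admissible.

### A.1 Operations with Admissible Imsets

Applying (A2) and (A3) to lines shows that $c(X)\in\{0,1\}$. Call $X$ *full* if $c(X)=1$ and *null* otherwise. The empty set counts as null. Two nodes are *adjacent*, and form an *edge*, if they form a full set.

**Restriction.** For $\emptyset\ne A\subseteq N$, put $w_A(Y)=\sum_{X\cap A=Y}w(X)$. This leaves $c$ unchanged on subsets of $A$, and $\tau$ unchanged on subspaces of $\mathbb R^A$. So the restriction is admissible.

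**Contraction.** Let $ab$ be an edge. Let $\pi$ map $a$ and $b$ to a new node $m$ and fix the other nodes. Put $w'(Y)=\sum_{\pi(X)=Y}w(X)$. For $Y\subseteq N\setminus\{a,b\}$, we have $c'(Y)=c(Y)$ and

$$c'(Y+m)=c(Y+a)+c(Y+b)-c(Y+a+b). \tag{3}$$

In particular, (A1) holds for $c'$.

Extend $\pi$ linearly to $\mathbb R^N$. For a subspace $W'$ of its image, $\pi$ maps $\pi^{-1}W'\cap\mathbb R^X$ onto $W'\cap\mathbb R^{\pi(X)}$. The kernel has dimension 1 if $a,b\in X$, and 0 otherwise. Hence

$$\tau'(W')=\tau(\pi^{-1}W')-c(\{a,b\})=\tau(\pi^{-1}W')-1 .$$

Since $\dim\pi^{-1}W'=\dim W'+1$, the contraction is admissible. In particular, the value in (3) is always 0 or 1.

The next lemma uses the standard linear realization of monotone formulas from secret sharing [3]. Let $t_Y(X)$ equal 1 if $Y\subseteq X$, and 0 otherwise.

**Lemma A.1** Let $g$ be built from the functions $t_{\{v\}}$ by conjunctions and disjunctions, using each node at most once. If $g=\sum_{Y\ne\emptyset}\alpha_Yt_Y$, then $\sum_Y\alpha_Yc(Y)\ge0$.

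**Proof:** We construct a linear surjection $x:\mathbb R^N\to E$ and a vector $0\ne z\in E$ such that $g(X)=1$ iff $z\in x(\mathbb R^X)$. The coordinate vectors of unused nodes are mapped to zero.

For one node, take $E=\mathbb R$. Suppose $(E_1,z_1)$ and $(E_2,z_2)$ realize formulas on disjoint sets of nodes. Their conjunction is realized by $z_1+z_2$ in $E_1\oplus E_2$. Their disjunction is realized by the class of $z_1$ in $(E_1\oplus E_2)/\mathbb R(z_1-z_2)$.

Put $W=\ker x$ and $W'=x^{-1}(\mathbb Rz)$. Then $\dim(W'\cap\mathbb R^X)-\dim(W\cap\mathbb R^X)=g(X)$. By (A2),

$$0\le\sum_Xw(X)g(X)=\sum_Y\alpha_Yc(Y).\qquad\square$$

**Lemma A.2**

(a) A union of null sets is null.

(b) If $Z,Z'$ are null and $Z+v$, $Z'+v$ are full, then $(Z\cup Z')+v$ is full.

(c) Let $A_1,A_2,A_3$ be disjoint non-empty subsets of $X$. If all three sets $X\setminus A_i$ are full, then $X$ is full. In particular, every triangle is full.

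**Proof:** In (a) and (b) we may assume that the null sets $Z,Z'$ are incomparable. Put

$$g=t_{Z\cap Z'}\wedge(t_{Z\setminus Z'}\vee t_{Z'\setminus Z})=t_Z+t_{Z'}-t_{Z\cup Z'}.$$

Lemma A.1 for $g$ gives (a). In (b) we have $v\notin Z\cup Z'$, and Lemma A.1 for $g\vee t_{\{v\}}$ gives $1-2+c((Z\cup Z')+v)\ge0$.

For (c), add the rest of $X$ as a fourth part $A_4$ if it is non-empty. Choose pairwise linearly independent linear forms $\ell_i$ on $\mathbb R^2$. Let $W$ be the plane of vectors $\sum_i\ell_i(\xi)\mathbf 1_{A_i}$, $\xi\in\mathbb R^2$.

The dimension of $W\cap\mathbb R^Y$ is 2 if $Y$ contains all parts, 1 if it contains all but one, and 0 otherwise. Thus

$$\tau(W)=2c(X)+\sum_i\bigl(c(X\setminus A_i)-c(X)\bigr).$$

If $X$ were null, this would be at least 3, contrary to (A3). $\square$

### A.2 Construction of Arrows

Let $Z(v)$ be the union of all null sets $Z$ for which $Z+v$ is full. By Lemma A.2, $Z(v)$ is null and $Z(v)+v$ is full. Every subset of $Z(v)+v$ containing $v$ is also full, since otherwise its union with $Z(v)$ would be null.

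If $x\in Z(v)$, then $x$ and $v$ are adjacent. We write $x\Rightarrow v$, call this a *strong arrow*, and call $x$ a *tail*.

By Lemma A.2(a), the null subsets of a full set do not cover it. This gives the following fact.

> **(F)** Every full set $X$ has a node $v$ that lies in no null subset of $X$. Any such node is adjacent to all other nodes of $X$, and every null subset of $X$ is contained in $Z(v)$.

**Lemma A.3** The relations $x\Rightarrow y$ and $y\Rightarrow x$ cannot both hold.

**Proof:** Suppose they do. Put $Y=Z(y)-x$ and $Y'=Z(x)-y$. The set $X=Z(x)\cup Z(y)$ is null, while $Y+x+y$ and $Y'+x+y$ are full. So $A=Y\setminus Y'$ and $B=Y'\setminus Y$ are non-empty.

Put $J=Y\cap Y'$ and $U=Y\cup Y'$. Apply Lemma A.1 to $t_J\wedge(t_A\vee t_{\{y\}})\wedge(t_B\vee t_{\{x\}})$. Substituting the known values gives

$$c(U)+c(J+x+y)-c(U+x)-c(U+y)-2\ge0 .$$

So $U=X\setminus\{x,y\}$ is full. The sets $X\setminus A$ and $X\setminus B$ are full as well, contradicting Lemma A.2(c). $\square$

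An edge that carries no strong arrow is *soft*.

**Lemma A.4** Let a soft edge $ab$ be contracted to $m$. For $Y\subseteq N\setminus\{a,b\}$,

$$c(Y+a+b)=\min\{c(Y+a),c(Y+b)\},\qquad c'(Y+m)=\max\{c(Y+a),c(Y+b)\}. \tag{4}$$

The sets $Z(a)$ and $Z(b)$ are comparable, and $Z'(m)$ is the larger one. If $t\ne a,b$ and $a,b\notin Z(t)$, then $Z'(t)=Z(t)$. Primes here refer to the contraction.

**Proof:** If $Y+a$ and $Y+b$ are full, then so is $Y+a+b$, by (3). If $Y+a$ is null, then so is $Y+a+b$, because $a\notin Z(b)$. Symmetry and (3) now give (4).

The sets $Z(a)$ and $Z(b)$ avoid $a$ and $b$, so (4) gives $Z'(m)=Z(a)\cup Z(b)$. Since $Z'(m)+m$ is full, (4) also shows that $Z'(m)$ is contained in $Z(a)$ or in $Z(b)$.

Finally, suppose $Y+m$ is null and $Y+m+t$ is full. Then (4) gives $a\in Z(t)$ or $b\in Z(t)$. This proves the last claim. $\square$

A soft edge with $Z(a)\supsetneq Z(b)$ is a *weak arrow* $a\rightharpoonup b$. A soft edge with $Z(a)=Z(b)$ is *plain*. Thus each edge either is plain or carries exactly one arrow, strong or weak. The two ends of an arrow have different sets $Z(\cdot)$.

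**Lemma A.5**

(a) If $z\Rightarrow x\Rightarrow y$ and $z,y$ are adjacent, then $z\Rightarrow y$.

(b) Let $x\Rightarrow y$, and let $yz$ and $xz$ be soft edges. If $Y\subseteq Z(y)-x$ and $Y+z$ is full, then $Y+x$ is full.

(c) On every chordless cycle of length at least four, some node receives strong arrows from both of its neighbours on the cycle.

**Proof:** (a) Suppose $z\notin Z(y)$, and contract $yz$ to $m$. If $Z(y)+z$ is null, then so is $Z(y)+z+y$, as $z\notin Z(y)$. So, whether $Z(y)+z$ is null or full, (3) shows that $Z(y)+m$ is full. Hence $x\Rightarrow m$ in the contraction.

Put $Y=Z(x)-z$. By Lemma A.3, $y\notin Z(x)$. The set $Y+z+y$ is null because $z\notin Z(y)$. Then $Y+z+y+x$ is null because $y\notin Z(x)$. By (3),

$$c'(Y+x+m)=c(Y+x+y)+1 .$$

So $Y+x+m$ is full and $Y+x+y$ is null. Since $Y+x$ is full, formula (3) for the edge $xy$ forces $Y+y$ to be null. Therefore $Y+m$ is null, and $m\Rightarrow x$ in the contraction. This contradicts Lemma A.3.

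(b) The sets $Y+y$ and $Y+x+y$ are full. Apply the first formula in (4) to the edges $yz$, $xz$, $yz$, $xz$ in turn. It shows successively that $Y+y+z$, $Y+x+y+z$, $Y+x+z$ and $Y+x$ are full.

(c) Suppose a cycle of length $k$ has no such node, and restrict to its nodes. By (F), no set of three or more nodes is full. So $w$ equals 1 on the $k$ edges and 0 on all other sets of size at least two.

Let $W$ consist of the vectors with coordinate sum zero. Then $\dim(W\cap\mathbb R^X)=|X|-1$, so $\tau(W)=k>\dim W$. This contradicts (A3). $\square$

### A.3 Absence of Directed Cycles

**Lemma A.6** The strong and weak arrows together form no directed cycle.

**Proof:** Take a counterexample with $n$ minimal, and a shortest directed cycle in it.

**I. The cycle is not a triangle.** Along a weak arrow the set $Z(\cdot)$ strictly decreases, so some arrow of the cycle is strong. In a directed triangle, two strong arrows contradict Lemma A.5(a).

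This leaves $x\Rightarrow y\rightharpoonup z\rightharpoonup x$. Here Lemma A.5(b) with $Y=Z(z)$ gives $Z(z)\subseteq Z(x)$, contrary to $z\rightharpoonup x$.

**II. The form of the cycle.** Every chord is plain, since an arrow would give a shorter directed cycle. Thus each node of the cycle receives at most one strong arrow from the other nodes of the cycle. By Lemma A.5(c), these nodes induce a triangulated graph. Hence every arrow of the cycle lies in a triangle on these nodes.

The other two sides of this triangle cannot both be plain, because the ends of the arrow have different sets $Z(\cdot)$. So the triangle consists of consecutive arrows from $b$ to $y$ and from $y$ to $a$, and a plain chord $ba$.

Now $y\notin Z(b)=Z(a)$, which gives $y\rightharpoonup a$. Then $Z(y)\supsetneq Z(b)$, which gives $b\Rightarrow y$. Consequently the cycle is

$$x_1\Rightarrow y_1\rightharpoonup x_2\Rightarrow y_2\rightharpoonup\cdots\rightharpoonup x_r\Rightarrow y_r\rightharpoonup x_1,\qquad r\ge2,$$

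and cyclically consecutive nodes $x_i$ are joined by plain edges.

**III. The case $r\ge3$.** Contract $y_1x_2$ to $m$. By Lemma A.4, $Z'(m)=Z(y_1)$, so $x_1\Rightarrow m$.

For $t$ among $x_3,y_3,\dots,x_r,y_r,x_1$, the set $Z(t)$ avoids $y_1$ and $x_2$, so it is unchanged. The arrows between these nodes therefore persist. By (4), $mx_3$ is an edge. It is soft, because $x_3\notin Z(y_1)$ and $Z(x_3)$ is unchanged. Since $Z(x_3)=Z(x_2)\subsetneq Z(y_1)$, we get $m\rightharpoonup x_3$.

So the contraction has a directed cycle, contrary to the minimality of $n$.

**IV. The case $r=2$.** Write the cycle as $x\Rightarrow y\rightharpoonup z\Rightarrow t\rightharpoonup x$, with $xz$ plain. The nodes $y$ and $t$ are not adjacent, since chords are plain and $x\in Z(y)\setminus Z(t)$.

Put $Y=Z(t)-z$. This set is non-empty and avoids $x,y,z,t$. As $Y+z$ is null, Lemma A.5(b) applied to $z\Rightarrow t$ shows that $Y+x$ is null. By Lemma A.2(a), the sets $Y+x+y+t$ and $Y+x+z$ are null. Then $Y+x+z+t$ is null, because $x\notin Z(t)$.

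Contract $yz$ to $m$. By Lemma A.4, we have $x\Rightarrow m$, the set $Y+t+m$ is full, and

$$X=Y+x+t+m\quad\text{is null.} \tag{5}$$

*Suppose $Y+y$ is null.* Then $Y+m$ is null, so $Y+m\subseteq Z'(t)$. Lemma A.5(a) applied to $x\Rightarrow m\Rightarrow t$ gives $x\in Z'(t)$. Hence $X$ is full, contrary to (5).

*Suppose $Y+y$ is full.* The set $Y+y+t$ is null. Otherwise (F) would give $v\in Y$ with $y,t\in Z(v)$, and then $t\Rightarrow v\Rightarrow t$.

Now contract $xt$ to $m^*$ in the original imset. The sets $Y+y$, $Y+m^*$ and $\{y,m^*\}$ are full, so $Y+y+m^*$ is full by Lemma A.2(c). By (4), $Y+y+x$ is full.

Return to the contraction of $yz$. There $X-t$ and $X-x$ are full, and so is the triangle $X\setminus Y$. By Lemma A.2(c), $X$ is full, again contrary to (5). $\square$

### A.4 Existence of a Terminal Node

We build the network by removing terminal nodes one at a time, as in the extension procedure of Dor and Tarsi [6]. Let $ad(v)$ be the set of nodes adjacent to $v$.

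**Lemma A.7** There is a node $v$ such that a set $X$ containing $v$ is full iff $X\subseteq ad(v)+v$.

**Proof:** Let $T$ be the set of tails. Every edge inside $N\setminus T$ is soft. By Lemma A.4, contracting such an edge leaves $T$ unchanged, as well as the sets $Z(\cdot)$ of all other nodes.

So any connected set $Q\subseteq N\setminus T$ can be contracted to one node $m$, which is not a tail. We then have $Z'(m)=Z(q)$ for some $q\in Q$, and

$$c'(Y+m)=\max_{s\in Q}c(Y+s)\qquad\text{for }Y\cap Q=\emptyset. \tag{6}$$

**I.** *Some connected component $Q$ of the graph on $N\setminus T$ has a node $q$ such that all neighbours of $Q$ outside $Q$ lie in $Z(q)$.*

Suppose not. Then $T\ne\emptyset$. Contract every component. In the resulting imset, every node $y\notin T$ is adjacent to a tail $t\notin Z(y)$.

Given a tail $x$, choose $y$ with $x\in Z(y)$ and with $Z(y)$ maximal under inclusion. If $y$ is a tail, then $x\Rightarrow y$ leads to a tail.

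Otherwise take $t$ as above. The edge $yt$ is soft, so $Z(t)\subseteq Z(y)$ by comparability and maximality. If the two sets are equal, then $x\Rightarrow t$. If not, then $x\Rightarrow y\rightharpoonup t$.

Thus from every tail a directed path of positive length leads to a tail. This gives a directed cycle, contrary to Lemma A.6.

Fix such $Q$ and $q$ in the original imset, and put $Z=Z(q)$.

**II.** *Let $p,p'\in Z$ be distinct and non-adjacent. If a connected set $Q'\subseteq Q$ contains a neighbour of each, then $\{p,p',s\}$ is full for some $s\in Q'$.*

Otherwise take a maximal counterexample $Q'$. As $\{p,p',q\}$ is full, $Q'\ne Q$. So some $t\in Q\setminus Q'$ is adjacent to $Q'$. By maximality $\{p,p',t\}$ is full, and by (F) the node $t$ is adjacent to $p$ and $p'$.

Contract $Q'$ to $m$. The triangles $\{p,m,t\}$ and $\{p',m,t\}$ are full, so $\{p,p',m,t\}$ is full by Lemma A.2(c). By (6), $\{p,p',m\}$ is null. Hence $m$ is a tail, a contradiction.

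**III.** *Let $\Gamma$ be the graph induced on $Q\cup Z$, with edges added to make $Z$ complete. Then $\Gamma$ is triangulated.*

Suppose $\Gamma$ has a chordless cycle of length at least four. It has at most two nodes in $Z$, and if it has two, they are consecutive.

If the cycle uses an added edge $pp'$, its other nodes form a connected subset of $Q$ containing a neighbour of each of $p,p'$. None of these nodes is adjacent to both. By (F), this contradicts Step II.

Otherwise it is a chordless cycle of the original graph that does not contain two non-adjacent tails. This contradicts Lemma A.5(c).

**IV.** By Dirac's lemma [8, Lemma 2.9], a triangulated graph is complete or has two non-adjacent nodes with complete neighbourhoods. As $Z$ is complete in $\Gamma$, some $v\in Q$ has a complete neighbourhood in $\Gamma$. By Step I, this neighbourhood is $ad(v)$.

Let $p,p'\in ad(v)$ be distinct. If they are adjacent, then $\{p,p',v\}$ is a triangle and is full. If not, they lie in $Z$, and $\{p,p',v\}$ is full by Step II.

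So every $X$ with $v\in X\subseteq ad(v)+v$ and $|X|\le3$ is full. Lemma A.2(c) extends this to larger $X$ by induction, using three singleton parts different from $\{v\}$.

Conversely, let $X\ni v$ be full. By (F), every element of a null subset of $X$ is a tail. So $v$ lies in no such subset, and $X\subseteq ad(v)+v$. $\square$

We can now prove **Proposition 3.1**.

**Proof:** Use induction on $n$. For $n=1$ the claim follows from (A1). Otherwise take $v$ from Lemma A.7. The restriction to $N-v$ is admissible, so it is the standard imset of a network $G'$.

Add $v$ to $G'$ with parents $ad(v)$ and no children. The resulting graph $G$ is acyclic and has $c_G=c$. Hence $u=u_G$. $\square$

### A.5 From the Likelihood to Admissibility

**Lemma A.8** Let $u$ be an imset that is not admissible, and let $f\ge\log\det$ be monotone. For every $0<\varepsilon<1$, some $S$ with eigenvalues in $[\varepsilon,1/\varepsilon]$ satisfies $|f(S)-\varphi(S)|\ge\frac12\log(1/\varepsilon)-\gamma_u$, where $\gamma_u$ depends only on $u$.

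**Proof:** Put $L=\log(1/\varepsilon)$ and fix one violated condition. By integrality, it is violated by at least 1.

If (A1) fails at $v$, let $S$ be the identity with its entry at $v$ replaced by $\lambda$. Then $f(S)-\varphi(S)\ge(1-c(\{v\}))\log\lambda$. This is at least $L$ for $\lambda=\varepsilon$ or for $\lambda=1/\varepsilon$.

If (A3) fails for $W$, then (2) gives $(f-\varphi)(S_{W,\varepsilon})\ge L-O(1)$.

If (A2) fails for $W\subseteq W'$, monotonicity gives $f(S_{W,\varepsilon})\ge f(S_{W',\varepsilon})$. By (2),

$$(f-\varphi)(S_{W,\varepsilon})-(f-\varphi)(S_{W',\varepsilon})\ge L-O(1).$$

So one of the two errors has absolute value at least $L/2-O(1)$. $\square$

**Theorem 3.2** follows from Proposition 3.1 and Lemma A.8 with $f=f_{\mathcal M}$, because $f_{\mathcal M}-\varphi=\operatorname{dev}_{\mathcal M}-s_u$.

It remains to prove **Theorem 3.1**.

**Proof:** **I. The differential equation.** On the given open set we have $f_{\mathcal M}=\varphi+\gamma$. Take $S$ in this set, and let $K^{-1}$ attain the infimum (1) in the closure of $\mathcal M$. The corresponding affine function lies above $f_{\mathcal M}$ and touches it at $S$. Hence

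$$K=\nabla\varphi(S)=\sum_Xw(X)[S_X^{-1}].$$

For every $S\in\mathcal S$, the trace of $\nabla\varphi(S)S$ equals the constant $\sum_Xw(X)|X|=\sum_vc(\{v\})$. Substituting in (1) gives

$$\det\nabla\varphi(S)=\exp(\beta-\varphi(S)),\qquad\beta=\sum_vc(\{v\})-n-\gamma. \tag{7}$$

Both sides are real analytic and $\mathcal S$ is connected, so (7) holds on all of $\mathcal S$.

Multiply row and column $v$ of $S$ by $\lambda>0$. The two sides of (7) are multiplied by $\lambda^{-2}$ and $\lambda^{-2c(\{v\})}$. Thus $c(\{v\})=1$ for all $v$. It follows that $\nabla\varphi(I)=I$. Since $\varphi(I)=0$, we get $\beta=\gamma=0$. Up to notation, (7) is now the homaloidal equation of [1].

**II. Integrality.** Let $W$ be spanned by a vector with support $X$. The function $\varepsilon\mapsto\det\nabla\varphi(S_{W,\varepsilon})$ is rational. By (2) and (7), it lies between two positive multiples of $\varepsilon^{-c(X)}$ as $\varepsilon\to0$. Hence $c(X)$ is an integer, and $u$ is an imset.

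**III. Admissibility.** By (7), $\nabla\varphi$ is never singular. It equals $I$ at $I$, so it is positive definite throughout $\mathcal S$. Therefore $\varphi$ is monotone.

The eigenvalues of $\nabla\varphi(S)S$ are positive and sum to $n$, so their product is at most 1. By (7), this says that $\varphi\ge\log\det$. Lemma A.8 with $f=\varphi$ now shows that $u$ is admissible.

By Proposition 3.1, $u=u_G$ for a Bayesian network $G$. If $\operatorname{dev}_{\mathcal M}=s_u$ everywhere, then $\mathcal M$ and $\mathcal M_G$ have the same deviance. Its zero set is both the closure of $\mathcal M$ and the closed model $\mathcal M_G$. $\square$
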